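# When Is a Nonnegative Tucker Decomposition a Tensor Topic Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every nonnegative factorization of a word-frequency matrix can be rescaled into a topic model of the same size. The tensor topic model of Liu and Donnat is a nonnegative Tucker decomposition with sum-to-one constraints, and one might expect these to be free as well. We show that they are not, and determine their cost. The factor matrices can always be rescaled, but normalizing the core may require many more latent classes. The cost is governed by the number $K$ of classes in the decomposition, the accuracy $\varepsilon$, and an imbalance parameter $\mu$, which can always be made at most $K$. For $\mu\ge 8$, the logarithm of the number of classes needed in the worst case is of order
$$\min\Big\{K,\ \sqrt{K\log(1/\varepsilon)}+\mu\log(1/\varepsilon)\Big\},$$
up to a factor $\log K$. For fixed $\mu$ and $\varepsilon$ the number is $\exp(\Theta(\sqrt K))$, even when $\mu=1$, in which case all three matricizations are already topic models. Exact normalization is exponential for every $\mu>1$, but subexponential at $\mu=1$.

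## 1 Introduction

Suppose that $N^{(1)}$ reviewers each write a report on $N^{(2)}$ papers, in a vocabulary of $R$ words. The expected word frequencies form a nonnegative tensor $\mathcal D$ with $\sum_r\mathcal D_{ijr}=1$ for all $(i,j)$. We call such a tensor a *frequency tensor*. Liu and Donnat [1] model it as
$$\mathcal D=\mathcal G\cdot(\mathbf A^{(1)},\mathbf A^{(2)},\mathbf A^{(3)}),\tag{1}$$
where the rows of $\mathbf A^{(1)}$ and $\mathbf A^{(2)}$, the columns of $\mathbf A^{(3)}$, and the fibers $\mathcal G_{\alpha\beta\star}$ are probability vectors. If $\mathcal G$ has size $L^{(1)}\times L^{(2)}\times L^{(3)}$, this is a *tensor topic model* (TTM) with $L^{(1)}$ reviewer types, $L^{(2)}$ paper categories and $L^{(3)}$ topics.

Keeping only nonnegativity gives a *nonnegative Tucker decomposition* (NTD),
$$\mathcal D=\mathcal H\cdot(\mathbf B^{(1)},\mathbf B^{(2)},\mathbf B^{(3)}),\qquad \mathcal H\in\mathbb R_+^{K^{(1)}\times K^{(2)}\times K^{(3)}},\quad \mathbf B^{(a)}\ge0.\tag{2}$$

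For matrices the two notions coincide: a diagonal rescaling turns a nonnegative factorization into a probabilistic latent semantic indexing (pLSI) model [2–5]. In the same spirit, one of the benchmarks in [1] computes an NTD and normalizes its components afterwards. This suggests the following question.

> *If a frequency tensor has a small NTD, how small a tensor topic model does it have?*

We will use three examples. In each, a paper $y$ is described by its grades $y_1,\dots,y_n$ on $n$ criteria.

- *Example 1 (specialists).* Papers are all $y\in[w]^n$, with $w\ge2$. Reviewer $u\in[n]$ looks only at criterion $u$ and writes the word $y_u$.
- *Example 2 (generalists).* Papers are all $y\in\{0,1\}^n$, and reviewers are all sets $X\subseteq[n]$ of size $s$. Each word is the grade $y_u$ on a uniformly random $u\in X$.
- *Example 3 (agreement).* Reviewers and papers are all $x,y\in\{\pm1\}^n$. Each word is $(u,x_uy_u)$ for a uniformly random $u\in[n]$.

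With $w=2$, Example 1 has an NTD whose ranks are at most $2\log_2N^{(2)}$, but every TTM for it needs one category per paper. Normalization is therefore not free. We show that the cost falls well below exponential when the decomposition is balanced in a sense defined in Section 2.

### 1.1 Our contributions

- We show that the three factors can always be made stochastic (Lemma 2.1). We bound the cost of exact normalization by their rank deficiency, sharply in order for each fixed deficiency. The cost is zero at full column rank (Theorem 2.3).
- We determine the worst-case cost as a function of $K$, $\mu$ and $\varepsilon$, up to a logarithmic factor in the exponent (Theorem 2.4). Both our upper and our lower bound are attained in parts of the range.
- We remove the logarithmic factor for fixed $\mu$ and $\varepsilon$ (Theorem 2.5).
- We show that exact normalization changes from exponential to subexponential at $\mu=1$ (Theorem 2.6).

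The table lists the logarithm of the number of types and categories needed in the worst case.

| Imbalance | Small fixed $\varepsilon$ | Exact |
|---|---|---|
| $\mu=1$ | $\Theta(\sqrt K)$ | $\Omega(\sqrt K)$ and $O(K^{2/3}\log^2K)$ |
| fixed $\mu>1$ | $\Theta(\sqrt K)$ | $\Theta(K)$ |
| unrestricted | $\Theta(K)$ | $\Theta(K)$ |

Our upper bounds keep the topics of the given decomposition and do not depend on $N^{(1)}$, $N^{(2)}$, $R$ or $K^{(3)}$. Our lower bounds allow the TTM any number of topics.

### 1.2 Notations

Throughout, $K\ge2$ is an integer with $K^{(1)},K^{(2)}\le K$. The indices $k,l$ denote types and categories of the NTD, and $\alpha,\beta$ those of a TTM. The rows of $\mathbf B^{(1)}$ and $\mathbf B^{(2)}$ are $a_i$ and $b_j$. We measure error by
$$e_{\max}=\max_{i,j}\|\hat{\mathcal D}_{ij\star}-\mathcal D_{ij\star}\|_1,\qquad e_{\rm av}=\frac{\|\hat{\mathcal D}-\mathcal D\|_1}{N^{(1)}N^{(2)}}\le e_{\max}.$$
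The second quantity is the reconstruction error of [1], per document. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

## 2 Normalizing a Tucker Decomposition

### 2.1 Procedure for the factor matrices

Call the NTD (2) *standardized* if all $a_i$, all $b_j$ and all columns of $\mathbf B^{(3)}$ are probability vectors. Put $T_{kl}=\sum_z\mathcal H_{klz}$. Summing (2) over words gives
$$a_i^\top Tb_j=1\qquad\text{for all }i,j.\tag{3}$$
A standardized NTD is a TTM exactly when every entry of $T$ equals one. We define its *imbalance* as
$$\mu=\max_{i,j}\max\{\|Tb_j\|_\infty,\ \|T^\top a_i\|_\infty\}.$$
By (3), $\mu\ge1$.

To interpret $\mu$, write the matricizations as $\mathbf B^{(a)}\mathbf W^{(a)}$, following [1, Section 2]. Then $(Tb_j)_k=\sum_r\mathbf W^{(1)}_{k,(jr)}$ is the total mass of the word profile of type $k$ on paper $j$. The vector $T^\top a_i$ plays the same role for $\mathbf W^{(2)}$. After unused classes are deleted, $\mu=1$ therefore says that all three $\mathbf W^{(a)}$ satisfy the sum-to-one identities of [1]. In that case only the constraint on the core can fail.

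**Lemma 2.1.**

*(i) Every NTD of a frequency tensor can be standardized, with imbalance at most $K$, by deleting and rescaling columns of its factors and adjusting the core.*

*(ii) A standardized NTD with imbalance at most $\mu$ can be rescaled so that it remains standardized, and all vectors $Tb_j$ and $T^\top a_i$ have $\ell_\infty$ norm at most $2\mu$ and $\ell_1$ norm at most $2K$.*

### 2.2 Procedure for the core tensor

For nonnegative vectors $a,b$, let $[a,b]$ be the measure with mass $a_kT_{kl}b_l$ at $(k,l)$. By (3), $\pi_{ij}=[a_i,b_j]$ is a probability distribution. The NTD generates a word by drawing $(k,l)\sim\pi_{ij}$, then a topic from $\mathcal H_{kl\star}/T_{kl}$, and then a word from that topic. Type and category may be dependent here, whereas a TTM draws them independently.

A *scheme* reproduces this dependence from independent draws. Reviewer $i$ sends a random message $\alpha$, and paper $j$ independently sends a random message $\beta$. A randomized rule, which we call the core, sees only $(\alpha,\beta)$ and outputs a pair $(k,l)$.

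**Lemma 2.2.** *Suppose that a scheme has $L^{(1)}$ possible reviewer messages and $L^{(2)}$ possible paper messages, and that its output law is within $\varepsilon$ of $\pi_{ij}$ in $\ell_1$ for all $i,j$. Then some TTM with $L^{(1)}$ types, $L^{(2)}$ categories and topic matrix $\mathbf B^{(3)}$ has $e_{\max}\le\varepsilon$.*

Our main scheme lets the core observe a Poisson process with intensity exactly $\tau\pi_{ij}$. Such a process is empty with probability $e^{-\tau}$, yet for fixed $\mu$ and $\tau\le K$ the message length grows only like $\sqrt\tau$.

**Poisson procedure.** Rescale as in Lemma 2.1(ii), and write $a=a_i$ and $b=b_j$. Set $\tau=\log(10/\varepsilon)$ and $p=\lceil\sqrt{K\tau}+8\mu\tau\rceil$. All draws below are independent.

1. (Rounding) The reviewer sends $a'=\lfloor pa\rfloor/p$ and the paper sends $b'=\lfloor pb\rfloor/p$. With $a''=a-a'$ and $b''=b-b'$,
$$\pi_{ij}=[a',b']+[a'',b]+[a',b''].\tag{4}$$
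2. (Slots) For each $k$, the paper draws $g_k\ge1$ with $\mathbb P(g_k=h)=2^{-h}$ and fills $g_k$ slots. Each slot holds category $l$ with probability $4\tau T_{kl}b_l/p$, and is otherwise blank. The paper sends $k$ and its slots unless they are all blank.
3. (Counts) Let $\theta_k=pa''_k$. For each $k$, the reviewer draws and sends $n_k\ge0$ with
$$\mathbb P(n_k=h)=2^h e^{-\theta_k/4}\,\frac{(\theta_k/4)^h}{h!}\qquad(h\ge1).$$
4. (Matching) Whenever $n_k=g_k$, the core records a point $(k,l)$ for every slot of $k$ that holds a category $l$.
5. (Remaining terms) Steps 2–4 are repeated with the roles exchanged, using $b''$ in place of $a''$ and $a'$ in place of $b$. The core also generates a Poisson process with intensity $\tau[a',b']$.
6. (Output) The core returns one of all these points uniformly at random, or an arbitrary pair if there is none.

### 2.3 Theoretical results

We begin with exact normalization. Let $d^{(a)}=K^{(a)}-\operatorname{rank}\mathbf B^{(a)}$.

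**Theorem 2.3.** *The tensor of a standardized NTD is a TTM with the same topics and*
$$L^{(a)}\le\binom{K^{(a)}}{d^{(a)}+1}\le2^K,\qquad a=1,2.$$
*Conversely, for all integers $d\ge0$ and $w\ge2$, there is a standardized NTD with $d^{(2)}=d$ and $K^{(2)}=(d+1)w$ such that every TTM for its tensor has $L^{(2)}\ge\big(K^{(2)}/(d+1)\big)^{d+1}$.*

**Remark 2.1.** Normalization is thus free when both factors have full column rank, as they do under Assumption 2.1 of [1]. This conclusion needs an exact decomposition. Perturbing the factors in Example 1 gives NTDs of full column rank that fit $\mathcal D$ arbitrarily well, while no small TTM is close to $\mathcal D$ (Lemma 3.1). A good NTD fit does not by itself certify a tensor topic model.

Consider now all frequency tensors that have a standardized NTD with $K^{(1)},K^{(2)}\le K$ and imbalance at most $\mu$. Let $L(K,\mu,\varepsilon)$ be the least $L$ such that each of them is approximated, with $e_{\max}\le\varepsilon$, by a TTM with $L^{(1)},L^{(2)}\le L$. By Lemma 2.1(i), any $\mu\ge K$ covers all NTDs. Our main result is the following.

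**Theorem 2.4.** *Let $\mu\ge8$ and $0\le\varepsilon\le e^{-5}$, and put*
$$m=\sqrt{K\log(1/\varepsilon)}+\mu\log(1/\varepsilon),$$
*with $m=\infty$ when $\varepsilon=0$. Then*
$$c\min\{K,m\}\ \le\ \log L(K,\mu,\varepsilon)\ \le\ C\min\{K,\ m\log K\}.$$
*The upper bound holds for all $\mu\ge1$. The lower bound holds already for a vocabulary of two words.*

The factor $\log K$ cannot be dropped from the upper bound. For fixed $\varepsilon\le e^{-5}$ and large $K$, Lemma 3.1 with $n=w=\lfloor\sqrt K\rfloor$ gives $\log L(K,\sqrt K,\varepsilon)\ge c\sqrt K\log K$. The next result shows that it cannot be added to the lower bound either.

**Theorem 2.5.** *For every fixed $\mu\ge1$ and $\varepsilon\in(0,1)$,*
$$\log L(K,\mu,\varepsilon)=\Theta(\sqrt K).$$
*The lower bound also holds with $e_{\rm av}$ in place of $e_{\max}$.*

At fixed accuracy, $\mu=1$ thus behaves like any other bounded imbalance. For exact normalization it does not.

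**Theorem 2.6.** *For every $\mu>1$, we have $L(K,\mu,0)\ge2^{(1-1/\mu)\lfloor K/2\rfloor}$. In contrast,*
$$c\sqrt K\le\log L(K,1,0)\le CK^{2/3}\log^2K.$$

All proofs are in the appendix.

## 3 Lower Bounds on Synthetic Corpora

The three examples have similar standardized NTDs.

- A category is a pair (criterion, grade), and paper $y$ puts weight $1/n$ on each $(u,y_u)$.
- In Examples 1 and 2, a type is a criterion, and a reviewer is uniform on the criteria that he or she examines. In Example 3, reviewer $x$ puts weight $1/n$ on each type $(u,x_u)$.
- We set $T_{kl}=n$ if $k$ and $l$ concern the same criterion, and $T_{kl}=0$ otherwise.
- Each topic is a single word, and $\mathcal H_{kl\star}$ puts mass $T_{kl}$ on the word prescribed by the example.

| Example | Ranks | Imbalance |
|---|---|---|
| 1 | $(n,nw,w)$ | $n$ |
| 2 | $(n,2n,2)$ | $n/s$ |
| 3 | $(2n,2n,2n)$ | $1$ |

**Lemma 3.1.** *In Example 1, an exact TTM has $L^{(2)}\ge w^n$. A TTM with $e_{\max}\le\varepsilon$ has $\log L^{(2)}\ge n\{(1-\varepsilon/2)\log w-\log2\}$.*

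**Lemma 3.2.** *In Example 2, consider a TTM with $e_{\max}\le\varepsilon$.*

*(a) If $s=\lceil n/8\rceil$ and $0<\varepsilon\le1/16$, then*
$$\Big(1+\frac{4\log L^{(1)}}{\log(1/\varepsilon)}\Big)\log L^{(2)}\ge\frac n8.$$

*(b) If $s\le n/16$ and $\varepsilon<16^{-s}/4$, then $\log L^{(2)}\ge n/16$.*

*(c) If the word $y_u$ is replaced by $(u,y_u)$, which does not change the imbalance, and $\varepsilon=0$, then $L^{(2)}\ge2^{n-s+1}$.*

**Lemma 3.3.** *In Example 3, every TTM satisfies*
$$e_{\rm av}\ge1-\sqrt{8\log L^{(1)}\log L^{(2)}/n}.$$

In Example 3 the constant model with uniform word frequencies has error exactly one. Hence TTMs with $\exp(o(\sqrt n))$ types and categories are asymptotically no better than ignoring both reviewer and paper. This holds although the tensor has an NTD of ranks $2n$, and each matricization is a topic model with $2n$ classes. It applies to the output of any estimator, however long the documents are.

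## 4 Related Literature

**Topic modeling.** The rescaling argument for matrices appears in [3], and its consequences for pLSI are developed in [4, 5]. It extends to tensors that represent a *joint* distribution of all modes [6, 7], since every factor can then be normalized by columns. Model (1) conditions on two modes, and this is where the argument fails. The same conditional form was used for classification by Yang and Dunson [8]. We know of no earlier bounds on the cost of passing from (2) to (1).

**Tensor decompositions.** Alexandrov et al. [9] study nonnegative multiranks and rank-deficient factors. Identifiability of nonnegative tensor decompositions is treated in [10, 11]. Theorem 2.3 reflects the difference between counting facets and counting vertices, which is familiar from extended formulations [12].

**Communication complexity.** Our schemes are private-coin simultaneous message protocols [13]. The square-root cost of testing equality in this model is due to Ambainis [14], Newman and Szegedy [15], and Babai and Kimmel [16]. Our upper bounds share the collision idea behind the equality protocols, but they must sample from an arbitrary law $[a,b]$, with very small or zero error.

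Example 1 is the index function, and Lemma 3.1 is its standard lower bound [17]. Lemma 3.2(a) adapts the argument of [16] to small error. Examples 2 and 3 are relatives of a problem of Gavinsky et al. [18]. Appendix C uses Horvitz–Thompson weights [19], and Appendix D uses the fingerprint method of Kleitman and Winston [20].

## 5 Conclusion

The equivalence between nonnegative factorization and topic modeling does not extend to model (1). The obstruction lies entirely in the core. Removing it costs exponentially many classes in general, and $\exp(\Theta(\sqrt K))$ classes at fixed accuracy and bounded imbalance.

Some gaps remain. We have not determined the exponent for exact normalization at $\mu=1$, which lies between $1/2$ and $2/3$. We also leave open the precise logarithmic factor across the whole range of Theorem 2.4, and the sharp dependence on $\varepsilon$ when $\mu<8$ or when error is measured by $e_{\rm av}$.

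## References

1. Y. Liu and C. Donnat. Tensor topic modeling via HOSVD. arXiv:2501.00535.
2. T. Hofmann. Probabilistic latent semantic indexing. *SIGIR*, 1999.
3. J. Cohen and U. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.*, 1993.
4. E. Gaussier and C. Goutte. Relation between PLSA and NMF and implications. *SIGIR*, 2005.
5. C. Ding, T. Li and W. Peng. On the equivalence between non-negative matrix factorization and probabilistic latent semantic indexing. *Comput. Statist. Data Anal.*, 2008.
6. L.-H. Lim and P. Comon. Nonnegative approximations of nonnegative tensors. *J. Chemometrics*, 2009.
7. W. Peng and T. Li. On the equivalence between nonnegative tensor factorization and tensorial probabilistic latent semantic analysis. *Applied Intelligence*, 2011.
8. Y. Yang and D. Dunson. Bayesian conditional tensor factorizations for high-dimensional classification. *J. Amer. Statist. Assoc.*, 2016.
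9. B. Alexandrov, D. DeSantis, G. Manzini and E. Skau. Nonnegative canonical polyadic decomposition with rank deficient factors. arXiv:1909.07570.
10. S. Saha, G. Barbarino and N. Gillis. Identifiability of nonnegative Tucker decompositions, Part I: Theory. arXiv:2505.12713.
11. H. Wang and M. Yuan. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606.
12. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 1991.
13. A. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.
14. A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.
15. I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. *STOC*, 1996.
16. L. Babai and P. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. *CCC*, 1997.
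17. I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
18. D. Gavinsky, J. Kempe, O. Regev and R. de Wolf. Bounded-error quantum state identification and exponential separations in communication complexity. *STOC*, 2006.
19. D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 1952.
20. D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
21. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

# Appendix: Proofs

## A Rescaling and Exact Normalization

**Proof of Lemma 2.1.** Delete the zero columns of $\mathbf B^{(3)}$ and move its column sums into the core. Then (3) holds.

Call $k$ *active* if $(Tb_j)_k>0$ for some $j$. Let $\bar b$ maximize $\sum_{k\text{ active}}\log(Tb)_k$ over the convex hull of the $b_j$, and put $\phi=T\bar b$. Then $\phi_k>0$ exactly for active $k$, and $a_i^\top\phi=1$ by (3). The derivative at $\bar b$ in the direction $b_j-\bar b$ is nonpositive, so
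$$\sum_{k\text{ active}}\frac{(Tb_j)_k}{\phi_k}\le K\qquad\text{for all }j.\tag{5}$$
Define active categories and $\psi=T^\top\bar a$ symmetrically.

For (i), delete the inactive classes, which contribute nothing to $\mathcal D$. Multiply column $k$ of $\mathbf B^{(1)}$ by $\phi_k$ and column $l$ of $\mathbf B^{(2)}$ by $\psi_l$, and divide $\mathcal H_{kl\star}$ by $\phi_k\psi_l$. The rows now sum to one. The new value of $(Tb_j)_k$ is at most the old value divided by $\phi_k$. Hence (5) and its symmetric version bound the imbalance by $K$.

For (ii), delete nothing and rescale by $(\mathbf 1+\phi)/2$ and $(\mathbf 1+\psi)/2$. The rows still sum to one, and $(Tb_j)_k$ becomes $2(Tb_j)_k/(1+\phi_k)$. This is at most $2\mu$, and its sum over $k$ is at most $2K$ by (5). The same argument applies to $T^\top a_i$. ∎

**Proof of Lemma 2.2.** Let the rows of $\mathbf A^{(1)}$ and $\mathbf A^{(2)}$ be the laws of the messages, and set
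$$\mathcal G_{\alpha\beta\star}=\sum_{k,l}\mathbb P\big((k,l)\mid\alpha,\beta\big)\,\mathcal H_{kl\star}/T_{kl}.$$
When $T_{kl}=0$, read the ratio as a fixed probability vector. This defines a TTM. Both $\hat{\mathcal D}_{ij\star}$ and $\mathcal D_{ij\star}$ are obtained by applying the same Markov kernel to a law on pairs $(k,l)$, and Markov kernels contract $\ell_1$ distance. ∎

**Proof of Theorem 2.3.** Let $P$ be the set of nonnegative vectors in the affine hull of the $a_i$, and define $Q$ likewise from the $b_j$. Both are polytopes, since they lie in simplices.

The affine hull of the $a_i$ has dimension $K^{(1)}-d^{(1)}-1$. Each vertex of $P$ is determined by that many vanishing coordinates. So $P$ has at most $\binom{K^{(1)}}{d^{(1)}+1}$ vertices, and similarly for $Q$.

Equation (3) extends to affine combinations, so $[a,b]$ is a probability distribution for all $(a,b)\in P\times Q$. The reviewer sends a random vertex $a$ of $P$ with mean $a_i$. The paper sends a random vertex $b$ of $Q$ with mean $b_j$, and the core draws from $[a,b]$. By bilinearity the output law is $\pi_{ij}$, and Lemma 2.2 applies.

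For the converse, take Example 1 with $n=d+1$. Its second factor has rank $n(w-1)+1$, so $d^{(2)}=d$. Now apply Lemma 3.1. ∎

## B Analysis of the Poisson Procedure

We prove the upper bound in Theorem 2.4. The bound $CK$ follows from Theorem 2.3, so assume $\varepsilon>0$.

**The procedure is well defined.** A slot of $k$ is nonblank with probability $\rho_k=4\tau(Tb)_k/p$. Lemma 2.1(ii) and the choice of $p$ give
$$\rho_k\le\frac{8\mu\tau}p\le1,\qquad\sum_k\rho_k\le\frac{8K\tau}p\le8p.$$
Also $0\le\theta_k<1$ and $\sum_k\theta_k\le p$. The probabilities in Step 3 sum to $e^{-\theta_k/4}(e^{\theta_k/2}-1)<1$, and the remaining mass is put on $n_k=0$.

**The output law.** Let $M_k=n_k\mathbf 1\{n_k=g_k\}$. For $h\ge1$ we have $\mathbb P(M_k=h)=2^{-h}\mathbb P(n_k=h)$. Hence the $M_k$ are independent Poisson variables with means $\theta_k/4$.

Given $M_k$, Step 4 reads $M_k$ independent slots. Slots that were not sent are blank, so omitting them changes nothing. By Poisson thinning, the numbers of recorded copies of the pairs $(k,l)$ are independent Poisson variables with means
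$$\frac{\theta_k}4\cdot\frac{4\tau T_{kl}b_l}p=\tau a''_kT_{kl}b_l.$$
Since $a'\le a$, the same argument applies to Step 5. By (4), all the points together form a Poisson process with intensity $\tau\pi_{ij}$. It is empty with probability $e^{-\tau}$. Otherwise a uniformly chosen point has law $\pi_{ij}$.

**The number of messages.** Let $S$ be the number of slots sent in Step 2. Given $g_k=h$, the slots of $k$ are sent with probability at most $h\rho_k$. Therefore
$$\mathbb E\,(3/2)^S\le\prod_k\Big(1+\rho_k\sum_{h\ge1}h(3/4)^h\Big)=\prod_k(1+12\rho_k)\le e^{96p}.$$
Similarly,
$$\mathbb E\,2^{\sum_kn_k}\le\prod_k\Big(1+\sum_{h\ge1}\frac{\theta_k^h}{h!}\Big)\le e^p.$$
Since $\tau\le p$, Markov's inequality shows that each of $S$, $\sum_kn_k$ and their two counterparts in Step 5 exceeds $Cp$ with probability at most $e^{-\tau}$. When this happens, the party concerned sends a fixed symbol instead, and the core answers arbitrarily. The total failure probability is at most $5e^{-\tau}$, so the $\ell_1$ error is at most $10e^{-\tau}=\varepsilon$.

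Encode $pa'$, $pb'$ and the counts as lists of indices with repetition. Each message is then a string of length at most $Cp$ over an alphabet of size at most $CK$. Since $\tau\le2\log(1/\varepsilon)$, we have $p\le Cm$. Lemma 2.2 gives $\log L\le Cm\log K$. ∎

## C Square-Root Sampling

We prove the upper bound in Theorem 2.5. The idea is to keep each small coordinate with probability proportional to its square root.

**The scheme.** Let $\eta=4^{-\nu_0}$, where the integer $\nu_0\ge0$ will depend only on $\mu$ and $\varepsilon$. Let $h=\lceil\log_2K\rceil$. Put $a'=\eta\lfloor a/\eta\rfloor$ and $a''=a-a'$. Say that $k$ has *level* $\nu$ if $4^{-\nu-1}<a''_k\le4^{-\nu}$. We use only the levels $\nu_0\le\nu\le\nu_0+h$. The remaining coordinates of $a''$ have total mass at most $\eta$.

The reviewer draws pairwise independent uniform variables $\xi_k\in[2^h]$. A random affine function over the field with $2^h$ elements provides them from a seed with $4^h$ values. Let
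$$H_\nu=\{k:\xi_k\le2^{h+\nu_0-\nu}\}.$$
Each $k\in H_\nu$ of level $\nu$ is placed in a set $A_\nu$, independently, with probability $4^\nu a''_k$. The message consists of $a'$, the seed and the sets $A_\nu$. It determines
$$\hat a=a'+\sum_\nu2^{-\nu-\nu_0}\mathbf 1_{A_\nu}.$$
The paper forms $\hat b$ in the same way. The core draws from $[\hat a,\hat b]/Z$, where $Z=\hat a^\top T\hat b$, and answers arbitrarily if $Z=0$.

**The error.** We have $\mathbb E\hat a\le a$ and $\|a-\mathbb E\hat a\|_1\le\eta$, and likewise for $b$. Hence $\|\mathbb E[\hat a,\hat b]-\pi_{ij}\|_1\le2\mu\eta$.

The coordinates of $\hat a$ are uncorrelated. A nonconstant coordinate, of level $\nu$, satisfies
$$\operatorname{Var}\hat a_k\le2^{-\nu-\nu_0}a''_k\le a_k\min\{\eta,\ 2\sqrt{\eta a_k}\}.$$
Since $\hat a$ and $\hat b$ are independent,
$$\operatorname{Var}Z\le\eta\sum_ka_k(Tb)_k^2+\eta\sum_lb_l(T^\top a)_l^2+4\eta\sum_{k,l}\pi_{ij}(k,l)\sqrt{a_kT_{kl}}\sqrt{T_{kl}b_l}\le6\mu\eta.$$
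The last step uses (3) together with $a_kT_{kl}\le\mu$ and $T_{kl}b_l\le\mu$.

The law used by the core is at $\ell_1$ distance $|Z-1|$ from $[\hat a,\hat b]$. The error is therefore at most $\sqrt{6\mu\eta}+4\mu\eta$. Choose $\nu_0$ to make this at most $\varepsilon/2$.

**The number of messages.** Put $\lambda_\nu=\min\{1,4^\nu/K\}$ and
$$\Lambda=\sum_\nu\big(|A_\nu|\log(1/\lambda_\nu)+\lambda_\nu|H_\nu|\big).$$
Fix the seed. Since $\sum_{A\subseteq H}\lambda^{|A|}\le e^{\lambda|H|}$, the sum of $e^{-\Lambda}$ over all choices of the sets $A_\nu$ is at most one. So at most $e^x$ choices have $\Lambda\le x$.

Moreover, $\mathbb E|A_\nu|\le2^{\nu_0+\nu}$ and $\mathbb E|H_\nu|\le K2^{\nu_0-\nu}$. Writing $\log_+=\max\{\log,0\}$, we get
$$\mathbb E\Lambda\le2^{\nu_0}\sum_{\nu\ge0}\Big(2^\nu\log_+\frac K{4^\nu}+\min\{2^\nu,K2^{-\nu}\}\Big)\le C\sqrt{K/\eta}.$$
Each party sends a fixed symbol if its value of $\Lambda$ exceeds $8/\varepsilon$ times this bound. By Markov's inequality, this adds at most $\varepsilon/2$ to the error. There are at most $(K+1)^{1/\eta}$ values of $a'$ and at most $4K^2$ seeds. Thus $\log L=O(\sqrt K)$ for fixed $\mu$ and $\varepsilon$. ∎

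## D Exact Normalization at $\mu=1$

Delete unused types and categories. By (3), imbalance one then gives $Tb_j=\mathbf 1$ and $T^\top a_i=\mathbf 1$. In particular, $\pi_{ij}$ has marginals $a_i$ and $b_j$.

Random sampling can fail, so an exact scheme needs an output that is always available. The next lemma provides one.

**Lemma D.1.** *There are sets $S_i$ of types and $U_j$ of categories, each of size at most $CK^{2/3}\log K$, such that for all $i,j$ some $(k,l)\in S_i\times U_j$ has $\pi_{ij}(k,l)\ge K^{-6}$.*

*Proof.* Put $q=\lceil K^{2/3}\rceil$ and define
$$V_j=\{l:b_j(l)\ge K^{-2}\},\qquad V=\bigcup_jV_j,\qquad\Gamma(l)=\{k:T_{kl}\ge1/K\}.$$
Since $T_{kl}b_j(l)\le1$, we have $T_{kl}\le K^2$ for $l\in V$. For $E\subseteq V$, let $\Gamma(E)=\bigcup_{l\in E}\Gamma(l)$ and
$$J(E)=\{l\in V:|\Gamma(l)\setminus\Gamma(E)|\le q\}.$$

For each $j$, build $E_j\subseteq V_j$ greedily, adding an element as long as it enlarges $\Gamma(E_j)$ by more than $q$. At the end, $|E_j|\le K/q$ and $V_j\subseteq J(E_j)$.

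There are at most $(K+1)^{K/q}$ distinct sets $J(E_j)$. A sample of $f$ uniform elements of $V$ misses a given subset of size greater than $q$ with probability at most $e^{-fq/K}$. By a union bound, some $F\subseteq V$ with $|F|\le(K/q)^2\log(K+1)+1$ meets every $J(E_j)$ of size greater than $q$.

Let $S_i$ consist of a type maximizing $a_i(k)$ and, for each $l\in F$, a type $k_i(l)$ maximizing $a_i(k)T_{kl}$. The latter maximum is at least $1/K$. Hence
$$k_i(l)\in\Gamma(l),\qquad a_i(k_i(l))\ge K^{-3}.$$

*Case 1: $|V_j|\le q$.* Take $U_j=V_j$. The type $k$ maximizing $a_i(k)$ has weight at least $1/K$, so some $l$ has $\pi_{ij}(k,l)\ge K^{-2}$. Then $b_j(l)\ge K^{-2}$, and so $l\in U_j$.

*Case 2: $|V_j|>q$.* Choose $l_j\in F\cap J(E_j)$. Let $U_j$ consist of $E_j$ and, for each $k\in\Gamma(l_j)\setminus\Gamma(E_j)$, a category maximizing $T_{kl}b_j(l)$. Then $|U_j|\le K/q+q$.

Consider $k=k_i(l_j)$. If $k\in\Gamma(l)$ for some $l\in E_j$, then $\pi_{ij}(k,l)\ge K^{-3}K^{-1}K^{-2}$. Otherwise $U_j$ contains an $l$ with $T_{kl}b_j(l)\ge1/K$, and $\pi_{ij}(k,l)\ge K^{-4}$. ∎

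**Proof of the upper bound in Theorem 2.6.** Put $p=\lceil\sqrt K\rceil$, and add to $S_i$ and $U_j$ all classes of weight greater than $1/p$. Let $a'$ be zero outside $S_i$, and on $S_i$ equal to $a=a_i$ rounded down to a multiple of $K^{-6}/2$. Define $b'$ similarly. Both are sent to the core.

The remainders $a''=a-a'$ and $b''=b-b'$ have entries at most $1/p$, and (4) holds. At the pair given by Lemma D.1, both $a_k$ and $b_l$ are at least $K^{-6}$, so rounding keeps at least half of each. Thus the number $\delta=a'^\top Tb'$, which the core knows, satisfies
$$\delta_0:=K^{-6}/4\le\delta\le1.$$
If $\delta=1$, the core draws from $[a',b']=\pi_{ij}$. We now treat the case $\delta<1$.

*One trial.* The vector $pa''$ lies in $\{x\in[0,1]^{K^{(1)}}:\sum_kx_k\le p\}$, whose vertices are 0/1 vectors. So the reviewer can send a random set $A$ with $|A|\le p$ and $\mathbb P(k\in A)=pa''_k$. The paper draws $p$ independent uniform types and sends the resulting set $B$. For each $k\in B$, it also sends a category drawn from $(T_{kl}b_l)_l$.

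The core picks a uniform element of $A\cap B$, if there is one. By symmetry, given $A$, each of its elements is picked with probability
$$\frac{1-(1-|A|/K^{(1)})^p}{|A|}\ge\frac{1-e^{-|A|/p}}{|A|}\ge\frac1{2p}.$$
By discarding its pick with a probability depending on $|A|$, the core makes this exactly $1/(2p)$. It then obtains $(k,l)$ with probability $\frac12a''_kT_{kl}b_l$.

Exchanging the roles gives $\frac12[a',b'']$, where the reviewer draws from the subprobability vector $(a'_kT_{kl})_k$. In a trial both versions are run, and the core chooses between them by a fair coin. By (4), the trial yields the subprobability law $\frac14(\pi_{ij}-[a',b'])$, which has mass $(1-\delta)/4$.

*Correcting for failure.* Run $h=\lceil8\log(1/\delta_0)\rceil$ independent trials. They all fail with probability
$$f=\Big(1-\frac{1-\delta}4\Big)^h\le\delta_0^{2(1-\delta)}\le\delta.$$
The last inequality holds because $\log\delta+2(1-\delta)\log(1/\delta_0)$ is concave in $\delta$ and nonnegative at $\delta_0$ and at $1$.

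The core knows $f$. If some trial succeeds, it returns the first result with probability $(1-\delta)/(1-f)\le1$. In all other cases it draws from $[a',b']/\delta$. The output law is
$$(1-\delta)\,\frac{\pi_{ij}-[a',b']}{1-\delta}+\delta\,\frac{[a',b']}\delta=\pi_{ij}.$$
The rounded vectors take $CK^{2/3}\log^2K$ bits, and the trials take $Chp\log K\le C\sqrt K\log^2K$ bits. Lemma 2.2 completes the proof. ∎

## E Proofs of the Lower Bounds

Given a TTM, let $g_{\alpha\beta}=\sum_z\mathcal G_{\alpha\beta z}\mathbf A^{(3)}_{\star z}$ be the word distribution of the pair $(\alpha,\beta)$. Then $\hat{\mathcal D}_{ij\star}=\mathbb E\,g_{\alpha\beta}$, where $\alpha\sim\mathbf A^{(1)}_{i\star}$ and $\beta\sim\mathbf A^{(2)}_{j\star}$ are independent.

**Proof of Lemma 3.1.** Suppose that in an exact model two papers $y\ne y'$ use a common category $\beta$. Choose $u$ with $y_u\ne y'_u$, and a type $\alpha$ used by reviewer $u$. Then $g_{\alpha\beta}$ must be the point mass at both $y_u$ and $y'_u$, which is impossible.

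For the second claim, let $y$ be uniform. The word emitted for reviewer $u$ is a randomized function of $\beta$, and it equals $y_u$ with probability at least $1-\varepsilon/2$. Independence of the coordinates and Fano's inequality give
$$\log L^{(2)}\ge I(y;\beta)\ge\sum_uI(y_u;\beta)\ge n\{(1-\varepsilon/2)\log w-\log2\}.\qquad∎$$

**Proof of Lemma 3.2.** Identify papers with subsets of $[n]$. We use two consequences of Hoeffding's inequalities [21].

- A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$.
- The average of $q$ i.i.d. variables in $[0,1]$ with mean at most $\varepsilon<1/2$ is at least $1/2$ with probability at most $(4\varepsilon)^{q/2}$.

(a) A greedy choice gives a family $\mathcal C$ of at least $e^{n/8}$ papers at pairwise distance greater than $n/4$. Let $h_y(\alpha)$ be the mean of $g_{\alpha\beta}(1)$ over the category $\beta$ of paper $y$. Put $q=\lfloor4\log L^{(1)}/\log(1/\varepsilon)\rfloor+1$, so that
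$$L^{(1)}(4\varepsilon)^{q/2}\le L^{(1)}\varepsilon^{q/4}<1.$$
Sample $q$ categories for $y$ and take a union bound over $\alpha$. This shows that each $y$ has a tuple $(\beta_1,\dots,\beta_q)$ with the following property. The average of $g_{\alpha\beta_1}(1),\dots,g_{\alpha\beta_q}(1)$ is below $1/2$ whenever $h_y(\alpha)\le\varepsilon$, and above $1/2$ whenever $h_y(\alpha)\ge1-\varepsilon$.

Let $y\ne y'$ be in $\mathcal C$. After exchanging them if necessary, some reviewer $X$ is contained in $y\setminus y'$. Then $\mathcal D_{Xy1}=1$ and $\mathcal D_{Xy'1}=0$. So $1-h_y(\alpha)+h_{y'}(\alpha)$ has mean at most $\varepsilon$ over the type $\alpha$ of $X$, and some $\alpha$ has $h_y(\alpha)\ge1-\varepsilon$ and $h_{y'}(\alpha)\le\varepsilon$. The tuples of $y$ and $y'$ therefore differ. Hence $(L^{(2)})^q\ge e^{n/8}$.

(b) Suppose that $L^{(2)}\le e^{n/8}/2$. Draw a uniform paper $y$ and its category $\beta$, and let $y'$ be a conditionally independent copy of $y$ given $\beta$. Given $\beta$, any Hamming ball of radius $n/4$ has probability at most $e^{-n/8}/\mathbb P(\beta)$. So $y$ and $y'$ are within distance $n/4$ with probability at most $L^{(2)}e^{-n/8}\le1/2$. By symmetry, $|y\setminus y'|>n/8$ with probability at least $1/4$.

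Let $X$ be an independent uniform reviewer, with type $\alpha$. Since $s\le n/16$, the event $X\subseteq y\setminus y'$ has probability at least $16^{-s}/4$. Its indicator is at most
$$(1-g_{\alpha\beta}(1))\,\mathbf 1\{X\subseteq y\}+g_{\alpha\beta}(1)\,\mathbf 1\{X\cap y'=\emptyset\}.$$
The pair $(y',\beta)$ has the same law as $(y,\beta)$, so each term has mean at most $\varepsilon/2$. This contradicts $\varepsilon<16^{-s}/4$. As $n\ge16$, we conclude that $\log L^{(2)}\ge n/8-\log2\ge n/16$.

(c) Fix a category $\beta$ in use, and let $Y$ be the set of criteria on which all papers using $\beta$ agree. Take any reviewer $X$ and a type $\alpha$ used by $X$. By exactness, every word $(u,z)$ in the support of $g_{\alpha\beta}$ has $u\in X\cap Y$. So $Y$ meets every set of size $s$, and $|Y|\ge n-s+1$. Each category thus serves at most $2^{s-1}$ papers. ∎

**Proof of Lemma 3.3.** Let $x$ and $y$ be independent and uniform. Put
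$$v_u=\mathbb E\big(\mathbb E[x_u\mid\alpha]^2\big),\qquad v'_u=\mathbb E\big(\mathbb E[y_u\mid\beta]^2\big).$$
Pinsker's inequality gives $\sum_uv_u\le2\sum_uI(x_u;\alpha)\le2\log L^{(1)}$. Likewise $\sum_uv'_u\le2\log L^{(2)}$.

Let $p_u^\pm$ be the probability that the model emits $(u,\pm x_uy_u)$, and put $p_u=p_u^++p_u^-$. Since $(x,\alpha)$ and $(y,\beta)$ are independent, Cauchy–Schwarz gives
$$p_u^+-p_u^-=\mathbb E\Big[\big(g_{\alpha\beta}(u,1)-g_{\alpha\beta}(u,-1)\big)\,\mathbb E[x_u\mid\alpha]\,\mathbb E[y_u\mid\beta]\Big]\le\sqrt{p_uv_uv'_u}.$$
By Jensen's inequality, $e_{\rm av}\ge\sum_u(|1/n-p_u^+|+p_u^-)$. If $p_u>2/n$, the $u$th term is at least $p_u-1/n>1/n$. Otherwise it is at least $1/n-(p_u^+-p_u^-)\ge1/n-\sqrt{2v_uv'_u/n}$. Summing over $u$ and applying Cauchy–Schwarz again proves the claim. ∎

## F Proof of Theorems 2.4, 2.5 and 2.6

The upper bounds were proved in Appendices B, C and D. It remains to assemble the lower bounds.

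**Theorem 2.4.** By monotonicity in $\varepsilon$ we may assume $\varepsilon>0$. Put $t=\log(1/\varepsilon)\ge5$ and $\ell=\log L(K,\mu,\varepsilon)$.

Example 2 with $n=\lfloor K/2\rfloor$ and $s=\lceil n/8\rceil$ has imbalance at most 8. Lemma 3.2(a) gives $\ell+4\ell^2/t\ge n/8$, so
$$\ell\ge c\min\{K,\sqrt{Kt}\}.$$

It remains to show that $\ell\ge c\min\{K,\mu t\}$. If $\mu<16$ or $K<32$, this follows from the last display. Otherwise take Example 2 with
$$s=\min\{\lfloor t/5\rfloor,\lfloor K/32\rfloor\},\qquad n=\min\{\lfloor K/2\rfloor,\lfloor\mu\rfloor s\}.$$
Then $1\le s\le n/16$, the imbalance is at most $\mu$, and $\varepsilon\le e^{-5s}<16^{-s}/4$. Lemma 3.2(b) gives $\ell\ge n/16\ge c\min\{K,\mu t\}$.

**Theorems 2.5 and 2.6.** Example 3 with $n=\lfloor K/2\rfloor$ has imbalance one. By Lemma 3.3, a TTM with $e_{\rm av}\le\varepsilon<1$ has
$$\log\max\{L^{(1)},L^{(2)}\}\ge(1-\varepsilon)\sqrt{n/8}.$$
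This gives both lower bounds of order $\sqrt K$.

Finally, for $\mu>1$, apply Lemma 3.2(c) with $n=\lfloor K/2\rfloor$ and $s=\lceil n/\mu\rceil$. The imbalance is at most $\mu$, and $L^{(2)}\ge2^{n-s+1}\ge2^{(1-1/\mu)n}$. ∎
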